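# Knowledge-Based Programs as Plans: Short Proofs for Succinctness and Plan Existence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knowledge-based program (KBP) branches on what the agent knows, whereas a standard policy branches only on its latest observation. Lang and Zanuttini proved that KBPs are more succinct than standard policies, assuming NP ⊄ P/poly in the while-free case. We obtain both cases from one counting argument, with no complexity assumption: there is a planning problem with a while-free KBP of size $4n$ for which every standard policy, even with loops, has size at least $2^n-1$. Two further short arguments cover policies equipped with private memory, where the while-free case keeps the original assumption. We then give self-contained proofs of their main results on bounded-size and purely epistemic plan existence. These proofs also settle the two cases that their paper left open.

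## 1. INTRODUCTION

Knowledge-based programs [4] are built from actions, conditionals and loops, with conditions such as $\mathbf K\varphi$, "the agent knows $\varphi$". Used as plans, they solve the same problems as standard policies, which branch on observations. Their advantage lies in their size.

Lang and Zanuttini [7] made this advantage precise. Their succinctness theorem has three parts: KBPs are more succinct than standard policies; the same holds between the while-free fragments, even with atomic conditions, if NP ⊄ P/poly; and loops make KBPs more succinct. They also determined the complexity of deciding whether a small KBP exists, and whether a plan exists when all actions are epistemic.

Their proofs use an encoding of 3SAT and two results from [6], namely a KBP with a doubly exponential execution and the EXPSPACE-hardness of verification. They also use a long construction [7, Proposition 13] which turns any KBP into a planning problem having essentially no other solution. Succinctness and verification were studied further in [8, 13]. We are not aware of shorter proofs in this later work.

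The gap between KBPs and standard policies needs none of these tools. Imagine $n$ switches in a room where the light goes out as soon as a switch is touched. To turn them all off, the agent must look first and then remember what it saw. A KBP remembers for free. A standard policy remembers only its position in its own text, so this text must be exponentially long. Proposition 1 is this argument. For the remaining results we likewise write down the required planning problem directly. No result of [6] or [7] is assumed. We use only Savitch's theorem and the usual completeness results for satisfiability and quantified Boolean formulas (QBFs) [10].

Several ideas come from earlier work. The counting argument is of the familiar Myhill–Nerode kind, and related memory bounds are known in other partially observable models, for instance [12]. Our slow program is a succinct form of Bonet's permutation with cycles of many lengths [2, Theorem 7], analysed with Nair's integral [9]. Letting each possible state carry one cell of a Turing machine is the method of Rintanen [11]; see also [3]. Our upper bounds follow the outlines in [6, 7]. The reductions in the Appendix simplify those of [7], and we say there what each one retains.

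Sections 2 and 3 fix the framework. Section 4 proves the succinctness theorem. Section 5 proves the two groups of complexity results highlighted in [7]:

- (a) Bounded-size KBP existence is EXPSPACE-complete. For while-free KBPs it is $\Sigma_3^p$-complete, and it is $\Sigma_2^p$-complete if moreover all actions are ontic, or all actions are epistemic and the goal is positive.
- (b) Plan existence with only epistemic actions is PSPACE-complete, and coNP-complete for positive goals.

We also obtain the EXPSPACE-hardness in (a) with only ontic actions, and the $\Sigma_3^p$-hardness with only epistemic actions. These are the two cases left open in [7].

## 2. PRELIMINARIES

Let $X$ be a finite set of Boolean variables. A *state* is an assignment to $X$, and a *knowledge state* is a nonempty set $M\subseteq 2^X$. For a propositional formula $\varphi$, we write $M\models\mathbf K\varphi$ if $M\subseteq Mods(\varphi)$. We set $x^1=x$ and $x^0=\neg x$.

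An *epistemic formula* is built with $\wedge$ and $\vee$ from atoms $\mathbf K\varphi$ and their negations (the SKNNF formulas of [7]). Any other negations are understood to be pushed down to the atoms. The size of a formula counts variables, connectives and modalities. We abbreviate $\mathbf Kx\vee\mathbf K\neg x$ by $\mathbf Wx$, "the agent knows whether $x$".

A formula is *positive* if no atom is negated. A positive formula that holds in $M$ also holds in every nonempty subset of $M$.

Some constructions store integers in binary. Equality and the relations $d'=d\pm1 \bmod 2^m$ between $m$-bit integers have propositional formulas of size $O(m^2)$.

## 3. KNOWLEDGE-BASED PROGRAMS AND PLANNING PROBLEMS

We use the framework of [7], which has two kinds of action.

An *ontic action* is given by a formula over $X\cup X'$ that relates each state to at least one successor. It replaces $M$ by the set of all successors of members of $M$, and returns no feedback. In our descriptions, variables that are not mentioned keep their values.

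An *epistemic action* is given by a list of *feedbacks* $\mathbf K\varphi_1,\dots,\mathbf K\varphi_m$ such that $\bigvee_i\varphi_i$ is a tautology. A feedback $\mathbf K\varphi_i$ is *possible* in $M$ if $M\cap Mods(\varphi_i)\neq\emptyset$. The environment picks a possible feedback, and this intersection becomes the new knowledge state. The action $\mathrm{test}(\varphi)$ has the feedbacks $\mathbf K\varphi$ and $\mathbf K\neg\varphi$.

A *KBP* is built from actions and the empty program by the constructs

$$\pi;\pi'\qquad \textbf{if }\Phi\textbf{ then }\pi\textbf{ else }\pi'\textbf{ endif}\qquad \textbf{while }\Phi\textbf{ do }\pi\textbf{ endwhile}$$

where the epistemic formula $\Phi$ is evaluated in the current knowledge state. We omit empty **else** parts. The *size* $|\pi|$ adds the number of action occurrences to the total size of the conditions.

A *planning problem* $P=(I,A_O,A_E,G)$ consists of an initial knowledge state $I=Mods(\varphi^0)$, a set of ontic actions, a set of epistemic actions, and an epistemic formula $G$. A KBP over these actions is *valid* if every execution from $I$ terminates in a knowledge state satisfying $G$.

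## 4. SUCCINCTNESS

Both definitions below are from [7].

**Definition 1 (standard policy).** A KBP is a *standard policy* if, whenever it evaluates a condition, the last action executed was epistemic and the condition is one of the feedbacks of that action.

**Definition 2 (succinctness).** A class $\mathcal C$ of KBPs is *succinct for* a family $(P_n)$ of problems if each $P_n$ has a valid plan in $\mathcal C$ of size polynomial in $n$. It is *more succinct than* $\mathcal C'$ if it is succinct for every family for which $\mathcal C'$ is, and also for some family for which $\mathcal C'$ is not.

**Proposition 1.** *For each $n\ge1$ there is a problem $P_n$ of size polynomial in $n$ which has a valid while-free KBP of size $4n$ with atomic conditions, and for which every valid standard policy, with or without loops, has size at least $2^n-1$.*

*Proof.* The variables are the switches $x_1,\dots,x_n$ and the light $\ell$. Let

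- $I=Mods(\ell)$ and $G=\mathbf K(\neg x_1\wedge\dots\wedge\neg x_n)$;
- $\mathit{look}_i=\mathrm{test}(\ell\wedge x_i)$;
- $\mathit{flip}_i$ be the ontic action which negates $x_i$ and makes $\ell$ false.

The following KBP is valid and has size $4n$:

$$\mathit{look}_1;\dots;\mathit{look}_n;\ \textbf{if }\mathbf Kx_1\textbf{ then }\mathit{flip}_1\textbf{ endif};\dots;\textbf{if }\mathbf Kx_n\textbf{ then }\mathit{flip}_n\textbf{ endif}.$$

Let $\pi$ be a valid standard policy. For nonzero $u\in\{0,1\}^n$, run $\pi$ with the switches actually starting at $u$. The actual state always belongs to the knowledge state, so all switches end up off. Hence $u_i$ is the parity of the number of times $\mathit{flip}_i$ is executed. In particular some flip is executed. Let $o(u)$ be the occurrence, in the text of $\pi$, of the first one.

After that flip, $\mathbf K\neg\ell$ holds forever. So every condition $\mathbf K(\ell\wedge x_i)$ is false and every condition $\mathbf K\neg(\ell\wedge x_i)$ is true, and $\pi$ evaluates no others. The sequence of actions executed from the first flip onwards therefore depends only on $o(u)$. This sequence contains all the flips, so it determines $u$. Thus $o$ is injective, and $|\pi|\ge 2^n-1$. □

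The next construction gives the gap due to loops. It also covers a more generous reading of Definition 1, suggested by the discussion in [7], in which a policy may read and write private variables.

Call *controller* a deterministic machine in which each internal state halts, moves silently, or issues an action. The next internal state depends only on the current one and on the feedback, if any. Validity is defined as for KBPs. When all epistemic actions are tests, a policy of size $s\geq 1$ with $v$ private Boolean variables is a controller with $O(s2^v)$ states.

**Proposition 2.** *For each $n\ge1$ there is a problem $Q_n$ of size polynomial in $n$ which has a valid KBP of size $O(n)$, while every valid while-free KBP has size at least $2^{2^n-2}-1$, and every valid controller has at least $2^{2^n-2}$ states.*

*Proof.* A state is a pair $(p,r)$ of $n$-bit integers. Initially $r=0$ and $p$ is unknown. The only action, $\mathit{tick}$, resets $r$ to $0$ if $r=p$, and otherwise increments $r$ modulo $2^n$. The goal is $\mathbf K(r=p)$.

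After $t$ ticks the knowledge state is
$$\{(p,\ t \bmod (p+1)) : 0\le p<2^n\}.$$
So the goal holds exactly when $t+1$ is a multiple of $L=\mathrm{lcm}(1,\dots,2^n)$. Hence

$$\textbf{while }\neg\mathbf K(r=p)\textbf{ do }\mathit{tick}\textbf{ endwhile}$$

is valid, and every solution ticks at least $L-1$ times. A while-free KBP executes each action occurrence at most once, so it needs size at least $L-1$. A controller receives no feedback, so it cannot repeat an internal state and still halt. It therefore needs at least $L$ states.

Finally, let $j=2^{n-1}-1$. The polynomial $(x(1-x))^j$ has integer coefficients and degree less than $2^n$, so $L\int_0^1(x(1-x))^j\,dx$ is a positive integer. The integral is at most $4^{-j}$, whence $L\ge4^j=2^{2^n-2}$. □

The succinctness theorem [7, Propositions 1–3] follows, without its complexity assumption.

**Proposition 3.**

1. *While-free KBPs with atomic conditions are more succinct than while-free standard policies.*
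2. *KBPs are more succinct than standard policies.*
3. *KBPs are more succinct than while-free KBPs.*

*Proof.* In each item the first class contains the second. The family $(P_n)$ separates them in items 1 and 2, and $(Q_n)$ does so in item 3. □

If policies may use polynomially many private variables, the separation in item 2 persists by Proposition 2. The separation in item 1 then persists under the original assumption NP ⊄ P/poly (Proposition 9 in the Appendix).

## 5. COMPLEXITY OF PLAN EXISTENCE

**Definition 3 (existence).** *Plan existence* asks whether a given problem $P$ has a valid KBP. *Bounded existence* asks, given $P$ and an integer $k$ in unary, whether $P$ has a valid KBP of size at most $k$.

Once superfluous empty subprograms are removed, a KBP of size at most $k$ has an encoding polynomial in $k$ and the size of $P$. We begin with the unbounded problems.

**Proposition 4.** *With only epistemic actions, plan existence is PSPACE-complete, whether or not loops are allowed.*

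*Proof.* Consider the game, starting from $I$, in which the agent picks unused actions and the environment picks possible feedbacks. The agent wins if it stops in a knowledge state satisfying $G$. Plays have at most $|A_E|$ rounds, and each knowledge state is described by $\varphi^0$ and the feedbacks received. Depth-first search therefore solves the game in polynomial space.

A valid KBP gives a winning strategy. Simulate it, and whenever it repeats an action, supply the earlier feedback without making a move. That feedback is still possible and leaves the knowledge state unchanged.

Conversely, a winning strategy is a finite tree. It can be written as a while-free KBP, because each knowledge state $M$ is identified by the condition $\mathbf K(\bigvee_{s\in M}s)\wedge\bigwedge_{s\in M}\neg\mathbf K\neg s$.

Hardness is Proposition 10 in the Appendix. □

**Proposition 5.** *With only epistemic actions and a positive goal, plan existence is coNP-complete, whether or not loops are allowed.*

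*Proof.* We establish two facts.

(i) *If $\pi$ is valid, so is every sequence containing all actions of $\pi$.* Take an execution of the sequence, ending in $M$. Run $\pi$, always answering an action with a feedback it received in that execution. All knowledge states of this run contain $M$, so these feedbacks are possible. The last one satisfies $G$, and hence so does $M$.

(ii) *Validity of a sequence is in coNP.* A certificate of invalidity consists of one feedback per step and a nonempty set $N$ of at most $|G|+1$ states. These states must satisfy $\varphi^0$ and all chosen feedbacks, and $N\not\models G$ is required. Given a certificate, the corresponding execution ends in a superset of $N$, which fails $G$ by positivity. Conversely, suppose an execution ends in $M\not\models G$. Put in $N$ one state of $M$ and, for each atom of $G$ false in $M$, a state of $M$ refuting it. Then $N$ and $M$ agree on all atoms of $G$.

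By (i), a plan exists if and only if the sequence of all actions is valid, so (ii) gives membership. For hardness, as in [7], take no actions, $I=2^X$ and $G=\mathbf K\neg\varphi$. A plan exists exactly when $\varphi$ is unsatisfiable. □

We turn to bounded existence. In the next proof, the only choice a plan makes is to announce the symbol scanned by a Turing machine, and a KBP can read this symbol from its knowledge state.

**Proposition 6.** *Bounded existence is EXPSPACE-complete. Hardness holds with only deterministic ontic actions and a goal of the form $\mathbf K\varphi$.*

*Proof.* For membership, try every KBP of size at most $k$. A configuration of a KBP consists of a control point and a knowledge state, and takes exponential space. The KBP is invalid exactly when some execution stops outside $G$ or takes more steps than there are configurations. Such an execution can be guessed step by step in exponential space, and Savitch's theorem makes the test deterministic.

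For hardness, fix a deterministic one-tape machine deciding a language in EXPSPACE, with alphabet $\Gamma$ and halting states $\mathit{acc}$ and $\mathit{rej}$. On input $w$ it uses at most $2^m$ cells, input included, with $m$ polynomial in $|w|$. Regard these cells as a cycle. Write a configuration as $C=(q,t)$, where $t(d)$ is the symbol $d$ cells to the right of the head, for $d\in\mathbb Z/2^m\mathbb Z$.

States of the planning problem encode triples $(q,d,c)$ with $c\in\Gamma$. We represent $C$ by
$$M_C=\{(q,d,t(d)) : d\in\mathbb Z/2^m\mathbb Z\}.$$
Let $I$ represent the initial configuration, and let $G=\mathbf K(q=\mathit{acc})$.

There is one action $\mathit{step}_\sigma$ for each $\sigma\in\Gamma$. It fixes all triples with $q$ halting, and all bit patterns that encode no triple. Otherwise, suppose that the machine in state $q$ reading $\sigma$ enters $q'$, writes $\sigma'$ and moves by $e=\pm1$. Then

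$$\mathit{step}_\sigma(q,d,c)=\begin{cases}(q',\,d-e,\,c)&\text{if } d\ne0,\\ (q',\,-e,\,\sigma')&\text{if } d=0\text{ and }c=\sigma,\\ (\mathit{rej},\,d,\,c)&\text{if } d=0\text{ and }c\neq\sigma.\end{cases}$$

These actions have formulas of polynomial size. So does $I$, since all cells outside the input are blank.

Let $C=(q,t)$ be nonhalting, with successor $C'$. If $\sigma=t(0)$, then $\mathit{step}_\sigma$ takes $M_C$ to $M_{C'}$. Otherwise it creates a state with $q=\mathit{rej}$, which no action removes. So if the machine rejects $w$, no plan of any size reaches $G$.

Now let $\Gamma=\{\sigma_1,\dots,\sigma_g\}$, and let $k$ be the size of the KBP

> **while** $\neg\mathbf K(q=\mathit{acc})$ **do**
> &emsp; **if** $\mathbf K(d=0\to c=\sigma_1)$ **then** $\mathit{step}_{\sigma_1}$ **endif**; … ;
> &emsp; **if** $\mathbf K(d=0\to c=\sigma_g)$ **then** $\mathit{step}_{\sigma_g}$ **endif**
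> **endwhile**

In $M_C$, the condition for $\sigma$ holds exactly when $\sigma=t(0)$. So this KBP follows the computation, advancing at least one step per iteration, and it is valid if the machine accepts $w$. □

**Proposition 7.** *While-free bounded existence is $\Sigma_3^p$-complete. With only ontic actions it is $\Sigma_2^p$-complete. Both hardness results hold for positive goals.*

*Proof.* A *history* is a sequence of actions, with a feedback for each epistemic one. For a history of length $t$, take copies $X^0,\dots,X^t$ of $X$ and conjoin:

- $\varphi^0$ over $X^0$;
- for each ontic step $j$, its formula over $X^{j-1}\cup X^j$;
- for each epistemic step $j$ with feedback $\mathbf K\varphi$, the formula $\varphi$ over $X^j$ and the equality of $X^j$ with $X^{j-1}$.

This is the memoryful progression of [6]. It is satisfiable exactly when all the feedbacks are possible in turn, and its models then project onto the resulting knowledge state. With a SAT oracle we can thus evaluate any epistemic formula after any history in polynomial time.

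Guess a while-free $\pi$ of size at most $k$, and universally choose a history of length at most $k$. With the oracle, check that if this history is a complete execution of $\pi$, then it ends in $G$. This is a $\Sigma_3^p$ procedure. With only ontic actions, $\pi$ has a single execution, which can be computed with the oracle. The universal choice then disappears, giving $\Sigma_2^p$.

Hardness is Proposition 11 in the Appendix. □

**Proposition 8.** *With only epistemic actions, while-free bounded existence is $\Sigma_3^p$-complete. It is $\Sigma_2^p$-complete if, in addition, the goal is positive.*

*Proof.* Membership in $\Sigma_3^p$ follows from Proposition 7. For positive goals, use facts (i) and (ii) in the proof of Proposition 5: it suffices to guess a sequence of at most $k$ actions and verify it in coNP. Hardness is Proposition 12 in the Appendix. □

## 6. CONCLUSION

The exponential gap between KBPs and standard policies already arises from remembering $n$ bits. It requires neither loops nor difficult reasoning at execution time. A single loop around a single action gives a gap that survives the addition of polynomial memory.

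The table lists the classes for which we have proved completeness. Stars mark the cases left open in [7]. Dashes mark results that [7] derives from [5, 11], which we have not revisited.

| | unbounded | bounded |
|---|---|---|
| general | – | EXPSPACE |
| while-free | – | $\Sigma_3^p$ |
| ontic | – | EXPSPACE ★ |
| while-free, ontic | – | $\Sigma_2^p$ |
| while-free, epistemic | PSPACE | $\Sigma_3^p$ ★ |
| while-free, epistemic, positive goal | coNP | $\Sigma_2^p$ |

# APPENDIX

## A. SUCCINCTNESS

The next statement is needed only when policies are given private memory. It is the 3SAT argument of [7, Proposition 12], shortened by asking for a yes/no answer in place of a model.

Call a family of controllers *efficient* if their transitions and outputs are computed by circuits of polynomial size, and they halt within polynomially many steps. On problems whose epistemic actions are tests, this includes polynomial-size while-free policies whose private variables are updated by polynomial-size formulas.

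**Proposition 9.** *There is a family of problems which has valid polynomial-size while-free KBPs with one atomic condition, but no valid efficient controllers unless NP ⊆ P/poly.*

*Proof.* Take variables $y,c_1,\dots,c_n$, and a variable $b_C$ for each clause $C$ of at most three literals over the $c_i$. Put $\varphi=\bigwedge_C(b_C\to C)$. Let $I=Mods(\neg y)$, let the actions be $y:=1$ and all $\mathrm{test}(b_C)$, and let
$$G=\bigwedge_C\mathbf Wb_C\ \wedge\ (\mathbf Ky\leftrightarrow\mathbf K\neg\varphi).$$
A valid KBP tests every $b_C$ and then executes **if** $\mathbf K\neg\varphi$ **then** $y:=1$ **endif**.

Given a 3CNF $F$ over the $c_i$, run a valid controller, answering $\mathrm{test}(b_C)$ positively exactly when $C\in F$. It must test every $b_C$, and it learns nothing about the $c_i$. So at the end $\mathbf K\neg\varphi$ holds exactly when $F$ is unsatisfiable. By $G$, this is exactly when $y:=1$ has been executed. Unrolling efficient controllers thus gives polynomial-size circuits for 3SAT. □

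## B. PLAN EXISTENCE

Truth of QBFs is PSPACE-complete. It is $\Sigma_2^p$-complete for the prefix $\exists\vec a\,\forall\vec b$, and $\Sigma_3^p$-complete for the prefix $\exists\vec a\,\forall\vec b\,\exists\vec c$ [10]. Matrices use only $\neg,\wedge,\vee$. All constructions below take polynomial time.

Propositions 10 and 12 use $I=2^X$ and only tests of single variables. In this setting, $\mathbf Wx$ holds exactly when $x$ has been tested, and $\mathbf Kx^\epsilon$ holds exactly when it has been tested with outcome $\epsilon$. The first test of a variable can have either outcome, and later tests repeat that outcome.

The first reduction replaces the two-stage reduction of [7, Propositions 17 and 18]. It keeps their idea of enforcing an order by making each move depend on the previous observation.

**Proposition 10.** *With only epistemic actions, plan existence is PSPACE-hard, whether or not loops are allowed.*

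*Proof.* Let $\psi=\exists a_1\forall b_1\cdots\exists a_n\forall b_n\,\varphi$. For each $i$, take a *block* of four testable variables $x_{i,\epsilon,\delta}$ with $\epsilon,\delta\in\{0,1\}$. Testing $x_{i,\epsilon,\delta}$ means "I play $a_i=\epsilon$, and I confirm that $b_{i-1}=\delta$". The outcome of this test is $b_i$.

Let $U_i$ say that $\mathbf Wx$ holds for exactly one variable $x$ of block $i$. When $U_i$ holds, the values of $\epsilon$, $\delta$ and the outcome are given respectively by
$$E_i=\bigvee_\delta\mathbf Wx_{i,1,\delta},\qquad D_i=\bigvee_\epsilon\mathbf Wx_{i,\epsilon,1},\qquad B_i=\bigvee_{\epsilon,\delta}\mathbf Kx_{i,\epsilon,\delta}.$$
The goal is
$$G=\bigwedge_{i=1}^nU_i\ \wedge\ \bigwedge_{i=2}^n(D_i\leftrightarrow B_{i-1})\ \wedge\ \varphi[\vec a:=\vec E,\ \vec b:=\vec B].$$

If $\psi$ is true, visit the blocks in order. Take $\epsilon$ from a winning strategy for $\psi$, and take $\delta$ to be the previous outcome, or $0$ in the first block. This decision tree is a valid while-free KBP.

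Conversely, let $\pi$ be valid. Each execution tests exactly one variable of each block, and we ignore repeated tests. Suppose that some execution tests $x_{i,\epsilon,\delta}$, with $i\ge2$, before visiting block $i-1$. Follow it up to the test in block $i-1$, and answer that test with $1-\delta$. No continuation satisfies $G$, a contradiction.

So the blocks are always visited in order. The choice of $\epsilon$ in block $i$ is therefore a function of the first $i-1$ outcomes. Every sequence of outcomes occurs, so the last conjunct of $G$ shows that these functions form a winning strategy for $\psi$. □

The next reduction keeps the ontic actions of [7, Proposition 19], and essentially its program. It has simpler tests and a simpler goal, and one invariant proves the converse. The ontic case is due to [1].

**Proposition 11.** *For goals of the form $\mathbf K\varphi$, while-free bounded existence is $\Sigma_3^p$-hard, and it is $\Sigma_2^p$-hard with only ontic actions.*

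*Proof.* Let $\psi=\exists\vec a\,\forall\vec b\,\exists\vec c\ \varphi$, $I=2^X$ and $G=\mathbf K\varphi$. For $\epsilon\in\{0,1\}$, the actions are:

- $a_i:=\epsilon$, which also gives $\vec b$ an arbitrary new value;
- $\mathrm{test}(b_j)$;
- $c_j:=\epsilon$.

For an assignment $u$ to $\vec a$, let $\pi_u$ set $\vec a$ to $u$, test every $b_j$, and then execute, for each $c_j$ in turn,
$$\textbf{if }\mathbf K(\varphi\to c_j)\textbf{ then }c_j:=1\textbf{ else }c_j:=0\textbf{ endif}.$$
Let $k=|\pi_u|$, which does not depend on $u$.

Suppose $u$ witnesses $\psi$. After the tests, the knowledge state fixes $\vec a$ and $\vec b$ and leaves $\vec c$ free, so it contains a model of $\varphi$. Each conditional gives $c_j$ the value it has in some model of $\varphi$ in the current knowledge state, so a model remains. At the end the knowledge state is a singleton, and $G$ holds.

Suppose $\psi$ is false. Choose a function $f$ such that $\varphi(u,f(u),\vec c)$ is unsatisfiable for every $u$, and call a state *bad* if $\vec b=f(\vec a)$. The set $I$ contains a bad state. Under every ontic action a bad state has a bad successor, and every test has a feedback that retains a given bad state. So every KBP has an execution in which all knowledge states contain a bad state, and $G$ never holds.

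For the ontic case, take $\vec c$ empty and delete the tests from both the problem and $\pi_u$. If $u$ witnesses $\psi$, setting $\vec a$ to $u$ achieves $\mathbf K\varphi$. The converse is unchanged. □

The last reduction uses a tight size bound to exclude branching, as in [7, Proposition 20].

**Proposition 12.** *With only epistemic actions, while-free bounded existence is $\Sigma_3^p$-hard, and it is $\Sigma_2^p$-hard for positive goals.*

*Proof.* Let $\psi=\exists a_1\dots a_n\,\forall b_1\dots b_p\,\exists\vec c\ \varphi$. Add variables $z_{i,0}$ and $z_{i,1}$ for $1\le i\le n$. Every variable outside $\vec c$ can be tested. Put $k=2n+p$, $\Psi=\neg\mathbf K\neg\varphi$, and
$$G=\bigwedge_i\mathbf Wa_i\wedge\bigwedge_j\mathbf Wb_j\wedge\bigwedge_i(\mathbf Wz_{i,0}\vee\mathbf Wz_{i,1})\wedge\Big(\Psi\vee\bigvee_{i,\epsilon}\big(\mathbf Wz_{i,\epsilon}\wedge\mathbf Ka_i^{1-\epsilon}\big)\Big).$$

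The first three conjuncts require $k$ distinct actions. So a valid KBP of size at most $k$ contains no condition. It is a sequence that tests every $a_i$, every $b_j$, and exactly one variable $z_{i,u_i}$ for each $i$.

For any sequence of this form, the disjunction over $i,\epsilon$ holds at the end exactly when the observed value of $\vec a$ differs from $u$. The sequence is therefore valid if and only if $\Psi$ holds whenever $\vec a=u$ is observed, whatever the value of $\vec b$. This means $\forall\vec b\,\exists\vec c\ \varphi(u,\vec b,\vec c)$. Hence a plan of size at most $k$ exists if and only if $\psi$ is true.

For the second claim, take $\vec c$ empty and $\Psi=\mathbf K\varphi$. The goal is then positive, and the same argument applies to $\exists\vec a\,\forall\vec b\ \varphi$. □
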